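# A Counting Proof of the Margin Bound for Imbalanced Training Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Karakoulas and Shawe-Taylor [9] bounded the expected loss of a shifted maximal margin hyperplane when the two kinds of error have different costs. This paper gives a short, self-contained proof of their theorem. It counts the subsets of the training set that some function misclassifies while keeping its margin on the remaining examples. The binomial theorem bounds the expected count from below, and Sauer's lemma, proved here, bounds it from above. No ghost sample, symmetrization or covering number is needed. The resulting bound is stronger than the original and has no side condition on the sample.

**Keywords:** generalization, fat-shattering, large margin, unequal loss, imbalanced datasets, Sauer's lemma

## 1 Introduction

Karakoulas and Shawe-Taylor [9, Theorem 3.2] showed that the expected loss of a hyperplane is controlled by two fat-shattering dimensions, one for its margin on each class. Their proof makes two appeals to a theorem of Shawe-Taylor [13]. Behind results of that kind [13, 14] lie a second "ghost" sample, a permutation argument and the covering number bound of Alon et al. [2]. Covers can now be obtained more directly by disambiguating partial concept classes [3, 1], but the other steps remain.

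Three recent works come closer to the present approach. Bourneuf, Charbit and Thomassé [6] extended the $\varepsilon$-net theorem to partial concept classes (I rely on the account in [4]). Their theorem already has a single logarithmic factor, so that rate is not claimed as new. Høgsgaard [8] treats voting classifiers using a small ghost sample of misclassified points and Rademacher complexity. The closest argument is that of Hanneke and Kontorovich [7], for the Support Vector Machine without a threshold. They add $\ell$ ghost points and use exchangeability to express the $\ell$-th moment of the error through the number of misclassified "deletion sets" of size $\ell$. They bound this number by an entropy induction and then choose $\ell$.

The sets counted below are the analogue of those deletion sets for an arbitrary function class. The simplifying step is to stay inside the training set and count subsets of all sizes together. Deleting examples can only enlarge the set of functions that fit the data, and so the moments add up, by the binomial theorem, to

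$$\mathbb{E}\,(1+\text{worst error})^m\ \le\ \mathbb{E}\,(\text{number of such subsets}).$$

This removes the ghost sample, the exchangeability argument and the choice of a moment, along with the estimates that the choice requires. The theorem of [9] then follows from Sauer's lemma and Markov's inequality.

## 2 Background to the Proof

Throughout, $\mathcal F$ is a class of real-valued functions on a space $X$. The examples $(x_i,y_i)$, $i\in[m]=\{1,\dots,m\}$, are drawn independently from a distribution $P$ on $X\times\{-1,1\}$.

**Definition 2.1** [10] *Let $\gamma>0$. A finite set $U\subseteq X$ is $\gamma$-shattered if there are levels $r_x$, $x\in U$, such that every $A\subseteq U$ has some $f\in\mathcal F$ with $f(x)\ge r_x+\gamma$ on $A$ and $f(x)\le r_x-\gamma$ on $U\setminus A$. We write $\mathrm{Fat}_{\mathcal F}(\gamma)$ for the supremum of the sizes of such sets.*

The function $\mathrm{Fat}_{\mathcal F}$ is nonincreasing. Functions classify by their sign, and we record the errors on the two classes separately, counting a zero output as an error.

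**Definition 2.2** *For a sign $s=\pm1$, the error of $f$ on class $s$ is*

$$\mathrm{er}^s(f)=P\{(x,y): y=s,\ sf(x)\le 0\}.$$

We take $0^0=1$ and $\sup\emptyset=0$. As is usual in this subject, the events and suprema that occur are assumed to be measurable. For the completed product measure this is automatic when $\mathcal F$ is countable, or is the class of hyperplanes in a separable Hilbert space.

**Definition 2.3** *A family $\mathcal K$ of subsets of $[m]$ shatters $J\subseteq[m]$ if every subset of $J$ equals $K\cap J$ for some $K\in\mathcal K$.*

The one combinatorial fact we need is Sauer's lemma [12], in the form due to Pajor [11]. Its standard proof is included.

**Lemma 2.4** [12, 11] *A family $\mathcal K$ of subsets of $[m]$ shatters at least $|\mathcal K|$ sets. In particular, if it shatters no set with more than $d$ elements, then $|\mathcal K|\le(m+1)^d$.*

**Proof**: We use induction on $|\mathcal K|$. The case $|\mathcal K|\le1$ is clear, since a nonempty family shatters $\emptyset$. Otherwise choose an $i$ lying in some but not all members, and split $\mathcal K$ into the members that contain $i$ and those that do not. A set $J$ shattered by either part omits $i$ and is shattered by $\mathcal K$. If both parts shatter $J$, then $\mathcal K$ also shatters $J\cup\{i\}$. So the number of sets shattered by $\mathcal K$ is at least the sum of the numbers for the two parts, which is at least $|\mathcal K|$. Finally, $[m]$ has at most $(m+1)^d$ subsets of size at most $d$. ∎

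## 3 Bounding the Unequal Loss

As in [9], errors on the positive class are the more costly ones, by a factor $\beta\ge1$.

**Definition 3.1** *The expected loss of $f$ is $L^\beta(f)=\beta\,\mathrm{er}^+(f)+\mathrm{er}^-(f)$.*

The cost of an error is written $\beta y+(1-y)$ in [9], which gives these weights for labels in $\{0,1\}$. Read with labels $\pm1$, it charges $2-\beta\le1$ for a misclassified negative example. An upper bound on $L^\beta$ therefore covers both readings.

We first treat one class at a time. Fix a sign $s$ and an integer $d\ge0$. For $I\subseteq[m]$, let $V_I$ be the set of $f\in\mathcal F$ for which there is a $\gamma>0$ with

$$\mathrm{Fat}_{\mathcal F}(\gamma)\le d\qquad\text{and}\qquad sf(x_i)\ge2\gamma\ \text{ for all } i\in I \text{ with } y_i=s.$$

The set $V_I$ depends only on the examples indexed by $I$, and it contains $V=V_{[m]}$.

**Lemma 3.2** *With this notation,*

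$$\mathbb E\,\sup_{f\in V}\,\bigl(1+\mathrm{er}^s(f)\bigr)^m\le(m+1)^d.$$

**Proof**: Let $\mathcal K$ be the family of those $K\subseteq[m]$ for which some $f\in V_{[m]\setminus K}$ satisfies

$$y_i=s\ \text{ and }\ sf(x_i)\le0\qquad\text{for all } i\in K. \tag{1}$$

We show that $\mathbb E|\mathcal K|$ lies between the two sides of the claimed inequality.

Fix $K$ and condition on the examples outside $K$. This determines $V_{[m]\setminus K}$. By independence, any given $f$ in that set satisfies (1) with probability $\mathrm{er}^s(f)^{|K|}$. Hence

$$\Pr(K\in\mathcal K)\ \ge\ \mathbb E\sup_{f\in V_{[m]\setminus K}}\mathrm{er}^s(f)^{|K|}\ \ge\ \mathbb E\,\sup_{f\in V}\mathrm{er}^s(f)^{|K|}.$$

Summing over $K$ and using the binomial theorem,

$$\mathbb E|\mathcal K|\ \ge\ \mathbb E\,\sup_{f\in V}\sum_{K\subseteq[m]}\mathrm{er}^s(f)^{|K|}\ =\ \mathbb E\,\sup_{f\in V}\bigl(1+\mathrm{er}^s(f)\bigr)^m.$$

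Now fix the sample and suppose that $\mathcal K$ shatters $J$. Some member of $\mathcal K$ contains $J$, so $y_i=s$ throughout $J$. For each $A\subseteq J$, a member with $K\cap J=A$ then supplies $f_A\in\mathcal F$ and $\gamma_A>0$ such that $\mathrm{Fat}_{\mathcal F}(\gamma_A)\le d$ and

$$sf_A(x_i)\le0\quad(i\in A),\qquad sf_A(x_i)\ge2\gamma_A\quad(i\in J\setminus A).$$

Let $\gamma$ be the least of these finitely many $\gamma_A$. The inequalities show that the points $x_i$, $i\in J$, are distinct and $\gamma$-shattered, with every level equal to $s\gamma$. Thus $|J|\le\mathrm{Fat}_{\mathcal F}(\gamma)\le d$, and Lemma 2.4 gives $|\mathcal K|\le(m+1)^d$. ∎

We can now move the threshold. Assume, as in [9], that adding a constant to a member of $\mathcal F$ gives another member, which is the case for hyperplanes. Suppose that $h_0\in\mathcal F$ satisfies $y_ih_0(x_i)\ge\gamma_0>0$ for every $i$. For $|\eta|<\gamma_0$ put

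$$h_\eta=h_0+\eta,\qquad\gamma^+=(\gamma_0+\eta)/2,\qquad\gamma^-=(\gamma_0-\eta)/2.$$

Then $h_\eta\in\mathcal F$, and $sh_\eta(x_i)\ge2\gamma^s$ whenever $y_i=s$.

**Theorem 3.3** *Let $0<\delta<1$. With probability at least $1-\delta$, all such $h_0$, $\gamma_0$, $\eta$ and all $\beta\ge1$ satisfy*

$$L^\beta(h_\eta)\le\frac1m\left(\bigl(\beta\,\mathrm{Fat}_{\mathcal F}(\gamma^+)+\mathrm{Fat}_{\mathcal F}(\gamma^-)\bigr)\log_2(m+1)+(\beta+1)\log_2\frac{2m}{\delta}\right). \tag{2}$$

*On the same event, with $d^\pm=\mathrm{Fat}_{\mathcal F}(\gamma^\pm/6)$ and for every $0<n_0\le m$,*

$$L^\beta(h_\eta)\le\frac3{n_0}\left(2\max(\beta d^+,d^-)\log_2(288m)\log_2(12em)+\beta\log_2\frac{32m^2}{\delta}\right). \tag{3}$$

**Proof**: Apply Lemma 3.2 and Markov's inequality to each of the $2m$ pairs $(s,d)$ with $0\le d<m$. With probability at least $1-\delta$, for every such pair and every $f$ in the corresponding set $V$,

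$$\bigl(1+\mathrm{er}^s(f)\bigr)^m\le\frac{2m}{\delta}(m+1)^d.$$

Since $t\le\log_2(1+t)$ on $[0,1]$, taking logarithms gives

$$\mathrm{er}^s(f)\le\frac1m\left(d\log_2(m+1)+\log_2\frac{2m}\delta\right). \tag{4}$$

Inequality (4) holds for $f=h_\eta$ and $d=\mathrm{Fat}_{\mathcal F}(\gamma^s)$. Indeed, if $d<m$ then $h_\eta\in V$, and otherwise the right side exceeds 1. Adding $\beta$ times the inequality for $s=+1$ to the one for $s=-1$ proves (2).

Monotonicity gives $\beta\,\mathrm{Fat}_{\mathcal F}(\gamma^+)+\mathrm{Fat}_{\mathcal F}(\gamma^-)\le2\max(\beta d^+,d^-)$. As $\beta+1\le3\beta$ and $n_0\le m$, each of the two terms of (2) is at most the matching term of (3). ∎

Theorem 3.2 of [9] is inequality (3) with $h_0$ the maximal margin hyperplane and $n_0=|\{i:y_ih_0(x_i)\ge2\eta+\gamma_0\}|$. That theorem also assumes a lower bound on $n_0$, of order at least $\sqrt m$, of which we have used only $n_0>0$. Both the margin and the shift may depend on the sample, and no continuity of $\mathrm{Fat}_{\mathcal F}$ is required.

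## 4 The ThetaBoost Threshold

Bound (2) also accounts for one of the two threshold rules in the ThetaBoost algorithm of [9]. Suppose that $\mathrm{Fat}_{\mathcal F}(\gamma)$ is replaced by an upper estimate proportional to $\gamma^{-2}$, as for hyperplanes on a bounded domain [14]. Minimising (2) over $\eta$ then means minimising the convex function

$$\frac{\beta}{(\gamma_0+\eta)^2}+\frac1{(\gamma_0-\eta)^2}.$$

Its derivative vanishes when $(\gamma_0+\eta)^3=\beta(\gamma_0-\eta)^3$, that is, at

$$\eta=\gamma_0\,\frac{\sqrt[3]\beta-1}{\sqrt[3]\beta+1}.$$

This is the rule given in equation (2) of [9]. The cube root comes from the weighted sum of the two dimensions. Minimising their weighted maximum, which appears in (3), would give a square root instead.

## 5 Discussion

The loss bound of [9] has been derived from independence, the binomial theorem, Sauer's lemma and Markov's inequality. The derivation also removes a logarithmic factor, the factor 6 in the scale and the condition on $n_0$.

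Covers are unnecessary because, in each pattern counted, every example of the class under study is either misclassified or clears the full margin. No intermediate output has to be approximated. A ghost sample is unnecessary because each subset of the training set serves as an independent test set for the functions that fit its complement.
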